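# Ergodicity and chaos in temperature for Schrödinger–Föllmer samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schrödinger–Föllmer diffusion with temperature $\beta$, introduced by Wang and Zhang, turns a Brownian path into an exact sample $X_1^\beta$ of a target distribution on $\mathbb R^d$. We ask how the sample changes when the path is kept and the temperature is varied. We show that $X_1^\beta$ is a stationary mixing process in $\log\beta$, so that one path visits every mode with the correct frequency. The correlation of the samples at temperatures $\beta<\beta'$ is at most the ratio of the geometric mean of $\beta,\beta'$ to their logarithmic mean. Equality holds only for Gaussian targets, but the bound is asymptotically exact for every target we consider. Further, the two samples are nearly independent in total variation once $\beta'/\beta\gg\kappa\log^2(ed)$, where $\kappa$ is the variance of the target times its Fisher information. The linear dependence on $\kappa$ is optimal, already for a mixture of two Gaussians. No convexity, Lipschitz condition or lower bound on the density ratio is required.

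## 1 Introduction

Many problems in Bayesian inference and statistical physics call for samples from a distribution
$$\mu(\mathrm dx)\propto e^{-V(x)}\,\mathrm dx,\qquad x\in\mathbb R^d,$$
with several well separated modes. Langevin samplers approach $\mu$ as time tends to infinity, and the time they need to change mode is exponential in the height of the barrier. Schrödinger–Föllmer samplers (SFS), proposed by Huang et al. [11], instead discretize a diffusion of Föllmer [8] that reaches $\mu$ at time one. Wang and Zhang [18] equipped this diffusion with a temperature $\beta>0$:
$$\mathrm dX^\beta_t=f_\beta(X^\beta_t,t)\,\mathrm dt+\sqrt\beta\,\mathrm dW_t,\qquad X^\beta_0=0,\tag{1.1}$$
where
$$f_\beta(x,t)=\beta\nabla\log\mathbb E\big[g_\beta(x+\sqrt{\beta(1-t)}\,\xi)\big],\qquad g_\beta=\frac{\mathrm d\mu}{\mathrm d\mathcal N(0,\beta I)},\qquad \xi\sim\mathcal N(0,I).$$

They proved a Wasserstein error of order $h$ for the Euler scheme with step-size $h$. This was followed by order $h^{3/2}|\log h|$ for a Runge–Kutta scheme [16], and by order $h|\log h|$ in total variation [19]. The experiments in [18, 19] compare several temperatures, but the theorems concern one temperature at a time.

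Since $X_1^\beta\sim\mu$ for every $\beta$, the law of a single exact sample says nothing about the temperature. The equations (1.1) can, however, all be solved with the same Brownian motion, as happens when one fixes the random seed and tunes $\beta$. This leads to the following question.

> *If the Brownian path is kept and the temperature is changed, does the sample stay in its mode? How large a change makes it forget its previous value?*

Let $m$, $\Sigma$ and $J$ be the mean, covariance matrix and Fisher information matrix of $\mu$. Let $\kappa=\operatorname{tr}\Sigma\cdot\operatorname{tr}J$. Our answers are as follows.

- A single Brownian path recovers the whole target. For every $\varphi\in L^1(\mu)$, almost surely,
$$\frac1{\log K}\int_1^K\varphi(X_1^\beta)\,\frac{\mathrm d\beta}\beta\longrightarrow\int\varphi\,\mathrm d\mu\qquad(K\to\infty).$$

- No target decorrelates more slowly than a Gaussian:
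$$\frac{\mathbb E\langle X_1^\beta-m,\,X_1^{\beta'}-m\rangle}{\operatorname{tr}\Sigma}\le\frac{\sqrt{\beta\beta'}\,\log(\beta'/\beta)}{\beta'-\beta}.$$
The bound does not depend on the dimension or on the barriers.

- If $\eta=\kappa\beta/\beta'\le1$, then, with a universal constant $C$,
$$\mathrm d_{\rm TV}\big(\mathcal Law(X_1^\beta,X_1^{\beta'}),\,\mu\otimes\mu\big)\le C\eta^{1/4}\log^{1/2}(ed/\eta).$$
The scale $\kappa$ cannot be replaced by $o(\kappa)$. Borrowing a term from spin glasses [4], we call this loss of memory *chaos in temperature*.

The closest earlier work concerns stochastic localization [7], which is a time change of Föllmer's diffusion [14, 17]. Alberts, Xu and Ye [1] couple two measures by running their localizations with one Brownian motion. They show that this defines a metric, and compute it between Gaussians. A related coupling appears in Klartag and Lehec [13]. Two temperatures correspond to such a coupling between two dilations of $\mu$, so the Gaussian case of our correlation bound is a computation of the kind made in [1]. The first statement above uses the ergodicity of Brownian scaling in the same way as the almost sure central limit theorem [5].

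To our knowledge, the joint law of the samples at different temperatures has not been studied. The main contributions are two estimates, both proved for the coupling of two arbitrary targets:

1. sharp Gaussian upper and lower bounds on its covariance (Proposition 4.2);
2. a bound on its total variation distance from the independent coupling, in terms of one variance and one Fisher information (Proposition 4.4).

Section 2 identifies a change of temperature with a Brownian scaling. Section 3 states the main results, and Section 4 proves them. Section 5 treats Gaussian mixtures, and Section 6 concludes.

## 2 Schrödinger–Föllmer diffusions with a common Brownian motion

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{\rm F}$, $\|\cdot\|_1$ for the Frobenius and nuclear norms. The order on symmetric matrices is $\preceq$, and $\gamma^d=\mathcal N(0,I)$. We set $\mathrm d_{\rm TV}(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$ and
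$$\operatorname{Cov}(Z,Z')=\mathbb E\langle Z-\mathbb EZ,\,Z'-\mathbb EZ'\rangle.$$
For a law $\nu$ with density $p$, the score is $S=\nabla\log p$. Its covariance matrix is $\Sigma(\nu)$, and $J(\nu)=\int SS^{\mathsf T}\mathrm d\nu$. Primes mark a second object and never a derivative. The letter $C$ denotes universal constants.

### 2.2 The localization process

**Assumption 2.1.** The potential $V$ is of class $\mathcal C^1$, $\int\|\nabla V\|^2\mathrm d\mu<\infty$, and $\int e^{\langle y,x\rangle}\mu(\mathrm dx)<\infty$ for all $y\in\mathbb R^d$.

The last condition says that the expectation defining $f_\beta(x,0)$ is finite for all $x$. It enters none of our constants. The Cramér–Rao inequality gives $\Sigma\succeq J^{-1}$, and hence $\kappa\ge d^2$.

Assumption 2.1 covers all nondegenerate Gaussian mixtures. It also follows from the hypothesis of [16, 18, 19] that $g_\beta,\nabla g_\beta$ are Lipschitz and $\inf g_\beta>0$. That hypothesis cannot be used here, since it holds for at most one temperature. Indeed, if $\inf g_{\beta'}>0$ and $\beta<\beta'$, then $g_\beta$ grows at least like $e^{c\|x\|^2}$ for some $c>0$.

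Let $\nu$ satisfy Assumption 2.1. For $y\in\mathbb R^d$ and $r\ge0$, define
$$\nu_{y,r}(\mathrm dz)=e^{\langle y,z\rangle-r\|z\|^2/2-\Lambda(y,r)}\,\nu(\mathrm dz),$$
where $\Lambda$ is the normalizing term. The mean of $\nu_{y,r}$ is $b=\nabla\Lambda$, and its covariance matrix is $P=\nabla^2\Lambda\succ0$. Both are smooth on $\mathbb R^d\times[0,\infty)$ and real analytic in $y$. Given a Brownian motion $B$ with filtration $(\mathcal F_r)$, consider
$$y_r=\int_0^rb(y_s,s)\,\mathrm ds+B_r.\tag{2.1}$$
A subscript $r$ on a function means evaluation at $(y_r,r)$. The next lemma is standard; see [7, 14] and [1, Section 2].

**Lemma 2.2.** *Equation (2.1) has a unique global strong solution. The limit $\zeta=\lim_{r\to\infty}y_r/r$ exists almost surely and has law $\nu$. The process $\widetilde B_r=y_r-r\zeta$ is a Brownian motion independent of $\zeta$. The conditional law of $\zeta$ given $\mathcal F_r$ is $\nu_{y_r,r}$, and*
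$$\mathrm db_r=P_r\,\mathrm dB_r,\qquad \mathrm dP_r=-P_r^2\,\mathrm dr+\sum_{k=1}^d(\partial_kP)_r\,\mathrm dB^k_r.\tag{2.2}$$

Since the noise is additive, (2.1) can be solved path by path. We write $\zeta=F_\nu(B)$, setting $F_\nu=0$ on the null set where the solution explodes or the limit does not exist.

For $r>0$, put
$$\bar S(y,r)=\int S\,\mathrm d\nu_{y,r},\qquad N(y,r)=\int\|S\|^2\,\mathrm d\nu_{y,r},\qquad J_r=J(\nu_{y_r,r}).$$

**Lemma 2.3.** *For $r>0$,*
$$b=\frac{y+\bar S}r,\qquad \|rP-I\|\le\frac Nr+\sqrt{\frac Nr},\tag{2.3}$$
$$P_r\succeq J_r^{-1},\qquad \mathbb EJ_r=J(\nu)+rI.\tag{2.4}$$

**Proof.** The score of $\nu_{y,r}$ is $S(z)+y-rz$. Integration by parts gives
$$\int(S+y-rz)\,\mathrm d\nu_{y,r}=0,\qquad\int(S+y-rz)(z-b)^{\mathsf T}\mathrm d\nu_{y,r}=-I.$$
The first identity is the formula for $b$. The second gives the Cramér–Rao inequality in (2.4), and also $rP-I=\int S(z-b)^{\mathsf T}\mathrm d\nu_{y,r}$. Hence $w=\|rP-I\|$ satisfies $w^2\le N\|P\|\le(1+w)N/r$, which implies (2.3). Finally, $\mathbb EJ_r$ is the second moment matrix of $S(\zeta)+\widetilde B_r$, whose two terms are independent and centered. ∎

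### 2.3 Temperature as Brownian scaling

Let $\mu_\beta$ be the law of $Z/\sqrt\beta$ for $Z\sim\mu$. From the Brownian motion $W$ in (1.1), define
$$B_{t/(1-t)}=\int_0^t\frac{\mathrm dW_s}{1-s},\qquad 0\le t<1.\tag{2.5}$$
This is a standard Brownian motion on $[0,\infty)$, and it does not depend on $\beta$.

**Proposition 2.4.** *Under Assumption 2.1, equation (1.1) has a unique strong solution on $[0,1)$. It extends continuously to $t=1$, and almost surely*
$$X_1^\beta=\sqrt\beta\,F_{\mu_\beta}(B)=F_\mu\big(\beta^{-1/2}B_{\beta\,\cdot}\big).\tag{2.6}$$

**Proof.** Take $\nu=\mu_\beta$ and $r=t/(1-t)$. Expanding the Gaussian kernel in the definition of $f_\beta$ gives
$$f_\beta(x,t)=\frac1{1-t}\Big[\sqrt\beta\;b\Big(\frac x{\sqrt\beta(1-t)},\,r\Big)-x\Big].$$
Thus $X^\beta_t=\sqrt\beta(1-t)y_r$ solves (1.1) if and only if $y$ solves (2.1). Since $1-t=1/(1+r)$, letting $t\to1$ proves the first equality.

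The drifts for $\mu_\beta$ and $\mu$ satisfy $b^{\mu_\beta}(y,r)=\beta^{-1/2}b^\mu(\beta^{-1/2}y,r/\beta)$. Hence $s\mapsto\beta^{-1/2}y_{\beta s}$ solves (2.1) for $\mu$ with noise $\beta^{-1/2}B_{\beta s}$. This proves the second equality. ∎

From now on, $X_1^\beta$ denotes the jointly measurable version given by the last expression in (2.6).

## 3 Dependence of the sample on the temperature

### 3.1 Ergodicity and correlation

**Proposition 3.1.** *Under Assumption 2.1, the process $(X_1^{e^u})_{u\in\mathbb R}$ is stationary and mixing, with marginal law $\mu$. For $\varphi\in L^1(\mu)$, almost surely,*
$$\frac1T\int_0^T\varphi(X_1^{e^u})\,\mathrm du\longrightarrow\int\varphi\,\mathrm d\mu\qquad(T\to\infty).$$

**Proof.** The process $s\mapsto e^{-s/2}B_{e^s}$ is a stationary Ornstein–Uhlenbeck process, so its shift is mixing. Replacing $B$ by $e^{-u/2}B_{e^u\cdot}$ shifts it by $u$. The claims follow from (2.6) and Birkhoff's theorem. ∎

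In particular, the joint law of two samples depends only on $\beta'/\beta$. Proposition 3.1 gives no rate, because it uses nothing about $F_\mu$ beyond measurability. The next theorem gives a rate that is the same for all targets. Put
$$\varrho(u)=\frac{u/2}{\sinh(u/2)},\qquad\text{so that}\qquad\varrho\Big(\log\frac{\beta'}\beta\Big)=\frac{\sqrt{\beta\beta'}\,\log(\beta'/\beta)}{\beta'-\beta}.$$

**Theorem 3.2 (Main result: sharp correlation bounds).** *Let Assumption 2.1 hold, let $\beta<\beta'$, and set $u=\log(\beta'/\beta)$. Then*
$$\varrho(u)\operatorname{tr}(J^{-1})\ \le\ \operatorname{Cov}(X_1^\beta,X_1^{\beta'})\ \le\ \varrho(u)\operatorname{tr}\Sigma.\tag{3.1}$$
*The upper bound is an equality if and only if $\mu$ is Gaussian. Moreover, for every such target $\mu$, Gaussian or not,*
$$\lim_{u\to\infty}\frac{\operatorname{Cov}(X_1^\beta,X_1^{\beta'})}{\varrho(u)\operatorname{tr}\Sigma}=1.\tag{3.2}$$

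### 3.2 Independence in total variation

Small correlation does not exclude dependence through fine features of the samples. The next result controls all bounded observables.

**Theorem 3.3 (Main result: chaos in temperature).** *Let Assumption 2.1 hold, and suppose that $\eta=\kappa\beta/\beta'\le1$. Then*
$$\mathrm d_{\rm TV}\big(\mathcal Law(X_1^\beta,X_1^{\beta'}),\,\mu\otimes\mu\big)\le C\eta^{1/4}\log^{1/2}(ed/\eta),$$
*where $C$ does not depend on $\mu$, $d$, $\beta$ or $\beta'$.*

Both theorems are proved in Section 4. The following proposition, proved in Appendix B, shows that dependence can persist at any fixed multiple of the ratio $\kappa$.

**Proposition 3.4.** *Let $\mu=\frac12\mathcal N(-L,1)+\frac12\mathcal N(L,1)$. Then $\kappa/L^2\to1$ as $L\to\infty$. For every fixed $\lambda>0$,*
$$\liminf_{L\to\infty}\ \mathrm d_{\rm TV}\big(\mathcal Law(X_1^{1},X_1^{\lambda L^2}),\,\mu\otimes\mu\big)>0.$$

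In this example, the noise that chooses the mode of the hot sample also chooses the position of the cold sample inside its own mode.

The two theorems make Proposition 3.1 quantitative.

**Corollary 3.5.** *Under Assumption 2.1, for $T>0$ and Borel $\varphi$ with $|\varphi|\le1$,*
$$\mathbb E\Big\|\frac1T\int_0^TX_1^{e^u}\mathrm du-m\Big\|^2\le\frac{\pi^2\operatorname{tr}\Sigma}T,\qquad \mathbb E\Big|\frac1T\int_0^T\varphi(X_1^{e^u})\,\mathrm du-\int\varphi\,\mathrm d\mu\Big|^2\le\frac{C(1+\log\kappa)}T.$$
*The constant $\pi^2$ is optimal.*

**Proof.** By stationarity, each left side is at most $T^{-1}$ times the integral over $\mathbb R$ of the absolute covariance function. For the first bound, use (3.1) and $\int_{\mathbb R}\varrho=\pi^2$. Gaussian targets show optimality as $T\to\infty$.

For the second, bound the covariance by $1$ when $|u|\le\log\kappa$. When $|u|=\log\kappa+s$ with $s>0$, Theorem 3.3 bounds it by $Ce^{-s/4}(1+\log d+s)^{1/2}$. Integrate and use $\kappa\ge d^2$. ∎

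## 4 Proof of Theorem 3.2 and Theorem 3.3

Throughout this section, $\nu$ and $\nu'$ are any two laws satisfying Assumption 2.1. We solve (2.1) for both with the same $B$, obtaining $y,y'$ and $\zeta,\zeta'$. By (2.6), the theorems concern the case $\nu=\mu_\beta$, $\nu'=\mu_{\beta'}$.

### 4.1 Proof of Theorem 3.2

Since $b_r=\mathbb E[\zeta\mid\mathcal F_r]\to\zeta$ in $L^2$, (2.2) and the Itô isometry give
$$\operatorname{Cov}(\zeta,\zeta')=\mathbb E\int_0^\infty\operatorname{tr}(P_rP'_r)\,\mathrm dr.\tag{4.1}$$
For Gaussians with covariance matrices $A$ and $A'$, we have $P_r=(A^{-1}+rI)^{-1}$, and (4.1) equals
$$\Phi(A,A')=\int_0^\infty\operatorname{tr}\big[(A^{-1}+rI)^{-1}(A'^{-1}+rI)^{-1}\big]\,\mathrm dr.$$
We show that this function is concave. The random fluctuations of $P_r$ and $P'_r$ can then only lower the covariance.

**Lemma 4.1.** *On pairs of positive definite matrices, $\Phi$ is smooth, nonnegative and jointly concave, and*
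$$D\Phi(A,A')[A^2,A'^2]=\operatorname{tr}(AA').\tag{4.2}$$
*If its second derivative at a point vanishes in a direction $(H,H')$, then so does the first derivative of $(A,A')\mapsto A^{-1}A'$. In addition, $(A,A')\mapsto\operatorname{tr}(A^{-1}A'^{-1})$ is jointly convex.*

The proof, given in Appendix A, uses classical ideas on parallel sums [2, 3].

**Proposition 4.2.** *We have*
$$\Phi\big(J(\nu)^{-1},J(\nu')^{-1}\big)\le\operatorname{Cov}(\zeta,\zeta')\le\Phi\big(\Sigma(\nu),\Sigma(\nu')\big).$$

**Proof.** Write $H_{k,r}=((\partial_kP)_r,(\partial_kP')_r)$ and
$$\mathcal D_r=-\frac12\sum_{k=1}^dD^2\Phi(P_r,P'_r)[H_{k,r},H_{k,r}]\ \ge0.$$
By (2.2), (4.2) and Itô's formula,
$$\Phi(P_r,P'_r)+\int_0^r\big(\operatorname{tr}(P_sP'_s)+\mathcal D_s\big)\,\mathrm ds$$
is a local martingale. It is nonnegative, and hence a supermartingale. Letting $r\to\infty$ and using (4.1), we obtain
$$\operatorname{Cov}(\zeta,\zeta')+\mathbb E\int_0^\infty\mathcal D_r\,\mathrm dr\le\Phi\big(\Sigma(\nu),\Sigma(\nu')\big).\tag{4.3}$$
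For the lower bound, (2.4), Lemma 4.1 and Jensen's inequality give
$$\mathbb E\operatorname{tr}(P_rP'_r)\ge\mathbb E\operatorname{tr}(J_r^{-1}J_r'^{-1})\ge\operatorname{tr}\big[(J(\nu)+rI)^{-1}(J(\nu')+rI)^{-1}\big].$$
It remains to integrate in $r$. ∎

The quantity $(\mathbb E\|\zeta-\zeta'\|^2)^{1/2}$ is called Eldan's $0$-distance in [1]. Proposition 4.2 shows that Gaussians minimize it among pairs with given means and covariances. This is the analogue of Gelbrich's bound [9] for the Wasserstein distance.

**Proof of Theorem 3.2.** Diagonalizing $A$ gives
$$\sqrt{\beta\beta'}\;\Phi(A/\beta,A/\beta')=\varrho(u)\operatorname{tr}A.$$
Since $\Sigma(\mu_\beta)=\Sigma/\beta$ and $J(\mu_\beta)=\beta J$, Proposition 4.2 yields (3.1), with equality for Gaussians.

*The case of equality.* Suppose that the upper bound is attained. By (4.3) and continuity, $\mathcal D_r=0$ for all $r\ge0$, almost surely. Set
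$$\Xi(y,y',r)=P(y,r)^{-1}P'(y',r),\qquad D_k=\partial_{y_k}+\partial_{y'_k}.$$
Lemma 4.1 shows that each $D_k\Xi$ vanishes along the path $(y_r,y'_r,r)$.

If a smooth function $\chi$ vanishes along this path, then its quadratic variation $\int\sum_k|D_k\chi|^2\,\mathrm dr$ is zero. So each $D_k\chi$ also vanishes along the path. We iterate this and evaluate at $r=0$. All derivatives of positive order of the real analytic function $z\mapsto\Xi(z,z,0)$ then vanish at $0$, and so the function is constant.

Let $A(z)$ be the Hessian of the logarithmic Laplace transform of $\mu$. Since $P(z,0)=\beta^{-1}A(z/\sqrt\beta)$, we have shown that $A(z)=A(qz)$ with $q=\sqrt{\beta/\beta'}<1$. Iteration gives $A(z)=A(0)$ for all $z$, so $\mu$ is Gaussian.

*The limit (3.2).* We may take $\beta=1$. By (4.1),
$$\operatorname{Cov}(X_1^1,X_1^{\beta'})=\beta'^{-1/2}\int_0^\infty\mathbb E\operatorname{tr}\big[(rP_r)(\beta'P'_r)\big]\,\frac{\mathrm dr}r.$$
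By (2.3) and $\mathbb EN_r=\operatorname{tr}J$, we have $rP_r\to I$ in probability as $r\to\infty$. By scaling, $\beta'P'_r$ has the law of $P_{r/\beta'}$, which tends to $\Sigma$ as $r/\beta'\to0$.

The trace is nonnegative. Hence, for each $\varepsilon>0$, there is a $K$ such that its expectation is at least $(1-\varepsilon)\operatorname{tr}\Sigma$ whenever $K\le r\le\beta'/K$. The covariance is therefore at least $(1-\varepsilon)\beta'^{-1/2}\log(\beta'/K^2)\operatorname{tr}\Sigma$. Since $\varrho(\log\beta')\sim\beta'^{-1/2}\log\beta'$, this and (3.1) prove (3.2). ∎

### 4.2 Proof of Theorem 3.3

We have no global Lipschitz bound on the drifts. In its place we use the following lemma, which carries moment bounds from the ends of a segment to its interior.

**Lemma 4.3.** *If $\langle x_1-x_0,\,b(x_1,r)-b(x_0,r)\rangle\le1$ and $x_\tau=(1-\tau)x_0+\tau x_1$ with $\tau\in[0,1]$, then*
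$$\nu_{x_\tau,r}\le2\big[(1-\tau)\nu_{x_0,r}+\tau\nu_{x_1,r}\big].$$

**Proof.** Let $p_\tau$ be the density of $\nu_{x_\tau,r}$. Then $p_\tau=e^\Delta p_0^{1-\tau}p_1^\tau$, where
$$\Delta=(1-\tau)\Lambda(x_0,r)+\tau\Lambda(x_1,r)-\Lambda(x_\tau,r).$$
The tangent inequalities for the convex function $\Lambda(\cdot,r)$ at $x_0$ and $x_1$ give
$$\Delta\le\tau(1-\tau)\langle x_1-x_0,\,b(x_1,r)-b(x_0,r)\rangle\le\tfrac14.$$
Now apply the arithmetic–geometric mean inequality. ∎

By (2.6), Theorem 3.3 is the case $\nu=\mu_\beta$, $\nu'=\mu_{\beta'}$ of the next result.

**Proposition 4.4.** *If $\eta=\operatorname{tr}J(\nu)\cdot\operatorname{tr}\Sigma(\nu')\le1$, then*
$$\mathrm d_{\rm TV}\big(\mathcal Law(\zeta,\zeta'),\,\nu\otimes\nu'\big)\le C\eta^{1/4}\log^{1/2}(ed/\eta).$$

**Proof.** Put $\ell=\log(ed/\eta)\ge1$ and $r_0=e^{-\ell}$. Translating $\nu'$ translates $\zeta'$. By (2.6), a common dilation of $\nu$ and $\nu'$ dilates the joint law of $(\zeta,\zeta')$. We may therefore assume that $\nu'$ is centered and that
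$$v:=\operatorname{tr}\Sigma(\nu')=\ell\sqrt\eta,\qquad j:=\operatorname{tr}J(\nu)=\sqrt\eta/\ell.$$
Then
$$j\ell^2=v,\qquad d\,r_0\ell^2\le v^2.\tag{4.4}$$
We must bound the distance by $C\sqrt v$, so we may assume $v\le1/10$.

We split the noise at time one. Step 1 shows that $\zeta$ is almost independent of the later noise. Steps 2–5 show that $y_1$ and $y_1'$ are almost independent. For this we vary one Gaussian coordinate of the path, as in the stratification method [6].

**Step 1: the noise after time one.** Let $B^+=(B_{1+r}-B_1)_{r\ge0}$. By (2.1) and (2.3),
$$\mathrm d(y_r/r)=r^{-1}\mathrm dB_r+r^{-2}\bar S_r\,\mathrm dr.$$
Integrating over $[1/\tau,\infty)$ gives
$$U_\tau:=-\int_{1/\tau}^\infty\frac{\mathrm dB_r}r=\check B_\tau+\int_0^\tau\bar S_{1/s}\,\mathrm ds,\qquad 0\le\tau\le1,$$
where $\check B_\tau=\tau\widetilde B_{1/\tau}$. The process $U$ is a Brownian motion and generates the same $\sigma$-field as $B^+$. The process $\check B$ is a Brownian motion independent of $\zeta$, and $\bar S_{1/s}$ is a function of $\zeta+\check B_s$.

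The law of a Brownian motion with an added adapted drift $\int a_s\,\mathrm ds$ has relative entropy at most $\frac12\mathbb E\int\|a_s\|^2\mathrm ds$ with respect to Wiener measure [15, Proposition 1]. We apply this conditionally on $\zeta$. Since $\mathbb E\|\bar S_r\|^2\le j$, Pinsker's inequality yields
$$\mathrm d_{\rm TV}\big(\mathcal Law(\zeta,B^+),\,\nu\otimes\mathcal Law(B^+)\big)\le\tfrac12\sqrt j\le\sqrt v.\tag{4.5}$$

**Step 2: a coordinate that leaves $y_1$ fixed.** On $[0,1]$, let
$$\phi_0(r)=r\log(1/r),\qquad\psi(r)=(r-r_0)_+\log(1/r),\qquad\phi=\psi/\|\dot\psi\|_{L^2}.$$
The choice of $\phi_0$ comes from the Jeulin–Yor transform [12], through the identity
$$\widetilde B_1-\int_0^1\frac{\widetilde B_r}r\,\mathrm dr=-\int_0^1\dot\phi_0\,\mathrm d\widetilde B.\tag{4.6}$$
Direct integration gives $\|\dot\phi_0\|_{L^2}=1$ and
$$\|\dot\psi-\dot\phi_0\|_{L^2}^2=r_0(\ell^2+2-r_0)\le3v^2/d.$$
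Consequently,
$$\|\dot\phi-\dot\phi_0\|_{L^2}^2\le12v^2/d,\qquad0\le\phi(r)\le2r\log(1/r)\,\mathbf 1_{\{r\ge r_0\}}\le1.\tag{4.7}$$
Integration by parts then gives
$$\alpha:=\int_0^1\frac{\phi(r)}r\,\mathrm dr=\int_0^1\dot\phi\,\dot\phi_0\,\mathrm dr\in[1-6v^2/d,\ 1].\tag{4.8}$$

Let $G=\int_0^1\dot\phi\,\mathrm d\widetilde B$ and $y^\circ_r=y_r-\phi(r)G$. Then $G\sim\gamma^d$ is independent of the path $y^\circ$, and $y^\circ_1=y_1$. For fixed $y^\circ$ and $g\in\mathbb R^d$, define
$$y_r(g)=y_r^\circ+\phi(r)g,\qquad B_r(g)=y_r(g)-\int_0^rb(y_s(g),s)\,\mathrm ds.$$
Let $y'(g)$ solve (2.1) for $\nu'$ with the path $B(g)$. It exists on $[0,1]$ for $g$ in an open set, and it is $\mathcal C^1$ in $g$ there. At $g=G$ we recover the original processes.

We have
$$-\partial_gB_1(g)=M(g):=\int_0^1\phi(r)P(y_r(g),r)\,\mathrm dr\succ0.$$
In particular, $g\mapsto B_1(g)$ is injective.

**Step 3: moment estimates.** Define
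$$\iota=\tfrac12\big(\|B_1\|^2-\|G\|^2\big)-\log\det M(G).$$
By (2.4), $-\log\det(rP_r)\le\operatorname{tr}J_r/r-d$, and the right side has mean $j/r$. Apply the concavity of $\log\det$ with the probability density $\phi(r)/(\alpha r)$. Since $B_1$ and $G$ both have law $\gamma^d$, this gives
$$\mathbb E\iota\le d\log\frac1\alpha+\frac j\alpha\int_0^1\frac{\phi(r)}{r^2}\,\mathrm dr\le Cv^2+\frac{j\ell^2}\alpha\le Cv.$$
A change of variables under the injective map $g\mapsto B_1(g)$ gives $\mathbb Ee^{-\iota}\le1$. Since $e^{-x}-1+x\ge\frac12(x_-)^2$, we deduce $\mathbb E(\iota_-)^2\le Cv$. Therefore
$$\mathbb E\iota_+=\mathbb E\iota+\mathbb E\iota_-\le C\sqrt v.\tag{4.9}$$

Next, (2.3) and (4.6) give
$$B_1+G=\int_0^1(\dot\phi-\dot\phi_0)\,\mathrm d\widetilde B-\int_0^1\frac{\bar S_r}r\,\mathrm dr.$$
Here $\bar S_r=\mathbb E[S(\zeta)\mid\mathcal F_r]=-\mathbb E[\widetilde B_r\mid\mathcal F_r]$, so $\mathbb E\|\bar S_r\|^2\le\min\{j,\,rd\}$. Splitting the last integral at $r_0$ gives
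$$\|B_1+G\|_{L^2(\Omega)}\le\sqrt{12}\,v+2\sqrt{r_0d}+\ell\sqrt j\le C\sqrt v.\tag{4.10}$$

Finally, put $D=y'_1-B_1=\int_0^1b'_r\,\mathrm dr$. We claim that
$$\mathbb E\|D\|^2\le v,\qquad\mathbb E\int_0^1\operatorname{tr}P'_r\,\mathrm dr\le v,\qquad\mathbb E|\langle y'_1,D\rangle|\le v+2\sqrt v.\tag{4.11}$$
The first two bounds hold because $\mathbb E\|b'_r\|^2+\mathbb E\operatorname{tr}P'_r=v$. For the third, write
$$\langle y'_1,b'_r\rangle=\mathbb E\big[\langle r\zeta'+\widetilde B'_r,\zeta'\rangle\mid\mathcal F_r\big]+(1-r)\langle\zeta',b'_r\rangle+\langle\widetilde B'_1-\widetilde B'_r,\,b'_r\rangle.$$
The vector $\widetilde B'_r$ is independent of $\zeta'$, and the last increment is independent of $b'_r$. So the three terms have $L^1$ norms at most $rv+\sqrt v$, $(1-r)v$ and $\sqrt v$. This proves (4.11).

**Step 4: injectivity of $g\mapsto y'_1(g)$ on a large set.** Let $c=1/100$ and $R(y,r)=\int\|z\|^2\,\nu'_{y,r}(\mathrm dz)$. For fixed $y^\circ$, let $\mathcal G$ be the set of $g$ for which $y'(g)$ exists on $[0,1]$ and
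$$\sup_{r_0\le r\le1}N(y_r(g),r)\le\frac{c^2}{\ell^2},\qquad\sup_{0\le r\le1}R(y'_r(g),r)\le c^2,\qquad\|y'_1(g)+g\|\le c.$$
The processes $N(y_r,r)$ and $R(y'_r,r)$ are nonnegative martingales with means $j$ and $v$. Doob's inequality, (4.4), (4.10) and (4.11) give
$$\mathbb P(G\notin\mathcal G)\le Cv.\tag{4.12}$$

Take $g_0,g_1\in\mathcal G$, possibly equal, such that $w=g_1-g_0$ has $\|w\|\le2c$. Let $\delta$ denote the value at $g_1$ minus the value at $g_0$. For $r\in[r_0,1]$, (2.3) and (4.7) give
$$\langle\delta y_r,\delta b_r\rangle\le\frac{\phi(r)^2}r\|w\|^2+\frac{\phi(r)}r\|w\|\,\frac{2c}\ell\le24c^2\le1.$$
By Lemma 4.3, $N(y_r(g),r)\le2c^2/\ell^2$ for all $g$ in the segment $[g_0,g_1]$. For these $g$, (2.3) gives
$$\int_0^1\phi(r)\,\big\|P(y_r(g),r)-r^{-1}I\big\|\,\mathrm dr\le2\int_{r_0}^1\log\frac1r\,\Big(\frac{2c^2}{\ell^2r}+\frac{\sqrt2\,c}{\ell\sqrt r}\Big)\mathrm dr\le2c^2+8\sqrt2\,c\le\frac18.$$
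Since $\partial_gB_r=\phi(r)I-\int_0^r\phi P\,\mathrm ds$, it follows from (4.7) and (4.8) that, on the segment,
$$\|\partial_gB_r\|\le2\quad(0\le r\le1),\qquad M\succeq\tfrac12I.\tag{4.13}$$
Thus $\|\delta B_r\|\le2\|w\|$ and $\|\delta B_1\|\ge\|w\|/2$.

At both $g_0$ and $g_1$ we have $\|b'_r\|\le c$. Hence $\|\delta y'_r\|\le6c$ and $\langle\delta y'_r,\delta b'_r\rangle\le12c^2\le1$. By Lemma 4.3, $\|P'\|\le R\le2c^2$ on the segment from $y'_r(g_0)$ to $y'_r(g_1)$. So $\|\delta b'_r\|\le2c^2\|\delta y'_r\|$, and Gronwall's inequality gives $\|\delta y'_r\|\le3\|w\|$. We conclude that
$$\|\delta y'_1\|\ge\big(\tfrac12-6c^2\big)\|w\|.$$
Two points of $\mathcal G$ with the same image under $y_1'$ are within $2c$ of each other, by the third condition defining $\mathcal G$. They must therefore coincide, so $y_1'$ is injective on $\mathcal G$.

**Step 5: change of variables.** At $g\in\mathcal G$, the matrix $Y_r=\partial_gy'_r$ solves
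$$Y_r=\partial_gB_r+\int_0^rP'_sY_s\,\mathrm ds.$$
By (4.13) and Gronwall's inequality, $\|Y_r\|\le3$. Moreover, $-Y_1=M(I-E)$, where
$$E=M^{-1}\int_0^1P'_rY_r\,\mathrm dr,\qquad\|E\|_1\le6\int_0^1\operatorname{tr}P'_r\,\mathrm dr\le6c^2.$$
The moduli of the eigenvalues of $E$ sum to at most $\|E\|_1$. Hence $|\det(I-E)|\ge1-\|E\|_1\ge e^{-2\|E\|_1}$. On the event $\{G\in\mathcal G\}$, it follows that
$$\iota':=\tfrac12\big(\|y'_1\|^2-\|G\|^2\big)-\log|\det Y_1|\le\iota+\langle y'_1,D\rangle+12\int_0^1\operatorname{tr}P'_r\,\mathrm dr.\tag{4.14}$$

By Step 4 and the area formula, every Borel set $A\subset\mathbb R^d$ satisfies
$$\gamma^d(A)\ge\mathbb E\big[e^{-\iota'}\mathbf 1_{\{G\in\mathcal G,\ y'_1\in A\}}\mid y^\circ\big].$$
Since $1-e^{-x}\le x_+$, we obtain
$$\mathbb P(y'_1\in A\mid y^\circ)-\gamma^d(A)\le\mathbb P(G\notin\mathcal G\mid y^\circ)+\mathbb E\big[\iota'_+\mathbf 1_{\{G\in\mathcal G\}}\mid y^\circ\big].$$
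Take the supremum over $A$, and then expectations. Recall that $y_1$ is a function of $y^\circ$. By (4.9), (4.11), (4.12) and (4.14),
$$\mathrm d_{\rm TV}\big(\mathcal Law(y_1,y'_1),\,\mathcal Law(y_1)\otimes\gamma^d\big)\le C\sqrt v.\tag{4.15}$$

**Step 6: conclusion.** Solving (2.1) from time one gives measurable maps $\Psi,\Psi'$ with $\zeta=\Psi(y_1,B^+)$ and $\zeta'=\Psi'(y'_1,B^+)$. The path $B^+$ is independent of $(y_1,y'_1)$. Let $\xi\sim\gamma^d$ be independent of $B$, and put $\zeta''=\Psi'(\xi,B^+)$.

By (4.15), the laws of $(\zeta,\zeta')$ and $(\zeta,\zeta'')$ are within $C\sqrt v$ in total variation. In particular, so are $\nu'$ and $\mathcal Law(\zeta'')$. By (4.5), the law of $(\zeta,\zeta'')$ is within $\sqrt v$ of $\nu\otimes\mathcal Law(\zeta'')$. The triangle inequality completes the proof. ∎

## 5 Examples: Gaussian mixture distributions

### 5.1 Changes of mode

Let $\mu=\frac12\mathcal N(-L,1)+\frac12\mathcal N(L,1)$, and let $p$ be the probability that $X_1^\beta$ and $X_1^{\beta'}$ have opposite signs. Each sample $X$ satisfies $\|X-L\operatorname{sgn}X\|_{L^2}\le1$. Theorem 3.2 therefore gives
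$$L\sqrt{2(1-\varrho(u))}\le\|X_1^\beta-X_1^{\beta'}\|_{L^2}\le2L\sqrt p+2.$$
Hence $\liminf_{L\to\infty}p\ge(1-\varrho(u))/2$. For the temperatures $1$ and $5$ used in [18], $\varrho(\log5)<0.9$. More than five percent of the Brownian paths thus change mode between these two temperatures, for all sufficiently high barriers.

### 5.2 General mixtures and the Euler sampler

Let $\mu=\sum_i\theta_i\,\mathcal N(\alpha_i,\sigma^2I)$ be a finite mixture with $\|\alpha_i\|\le L$. Convexity of the Fisher information gives
$$\kappa\le d\,(d+L^2/\sigma^2),$$
whatever the number of components and their weights. By Corollary 3.5, one Brownian path estimates the mass of any given set with root mean square error $\epsilon$ over a range of $\log\beta$ of length $\mathcal O\big(\epsilon^{-2}\log(2d+L/\sigma)\big)$. This length is logarithmic in the separation of the modes.

For these targets, $f_\beta$ is smooth on $\mathbb R^d\times[0,1]$. Euler approximations of a nonexploding equation with locally Lipschitz coefficients converge almost surely [10]. So the exact-drift SFS output $Y_1^\beta$ of [18] tends to $X_1^\beta$ as $h\to0$.

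Suppose that two runs share their Brownian increments, that $\eta=\kappa\beta/\beta'\le1$, and that $A,A'$ are Borel sets with Lebesgue-null boundaries. Then Theorem 3.3 gives
$$\lim_{h\to0}\big|\mathbb P(Y_1^\beta\in A,\ Y_1^{\beta'}\in A')-\mu(A)\mu(A')\big|\le C\eta^{1/4}\log^{1/2}(ed/\eta).$$

## 6 Conclusion

For the exact Schrödinger–Föllmer diffusion, changing the temperature amounts to rescaling the driving noise. The sample then moves ergodically through the target, with correlations that never exceed those of a Gaussian. Two samples become nearly independent beyond a temperature ratio of order $\kappa$, up to a factor $\log^2(ed)$.

These results do not make sampling cheaper, since each temperature needs its own run. They apply to the discretized sampler in the limit $h\to0$, and we do not claim that the exponent $1/4$ in Theorem 3.3 is optimal. Bounds that are uniform in $h$, and joint total variation bounds for three or more temperatures, remain open.

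## Appendix A. Proof of Lemma 4.1

For $\tau\in(0,1)$ and $K\in\mathbb R^{d\times d}$, put
$$\mathcal Q_\tau(K)=\frac{\operatorname{tr}(K^{\mathsf T}AK)}\tau+\frac{\operatorname{tr}\big((I-K)A'(I-K)^{\mathsf T}\big)}{1-\tau},\qquad\Phi_\tau(A,A')=\min_K\mathcal Q_\tau(K).$$
As a minimum of nonnegative linear functions of $(A,A')$, the function $\Phi_\tau$ is nonnegative and concave.

Let $(a_i,e_i)$ and $(a'_k,e'_k)$ be orthonormal eigensystems of $A$ and $A'$. In the basis $e_ie_k'^{\mathsf T}$, the minimization splits into scalar problems, and
$$\Phi_\tau=\sum_{i,k}\frac{\langle e_i,e'_k\rangle^2}{\tau/a_i+(1-\tau)/a'_k}=\operatorname{tr}\big(\mathcal L_\tau^{-1}I\big),\qquad\mathcal L_\tau K:=\tau A^{-1}K+(1-\tau)KA'^{-1}.$$
The minimizer is $K_\tau=\tau A^{-1}\mathcal L_\tau^{-1}I$. Both $\Phi_\tau$ and $K_\tau/\tau$ are smooth in $(\tau,A,A')$, up to and including $\tau=0,1$.

For $x,x'>0$ we have
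$$\int_0^\infty\frac{\mathrm dr}{(x+r)(x'+r)}=\int_0^1\frac{\mathrm d\tau}{\tau x+(1-\tau)x'}.$$
Hence $\Phi=\int_0^1\Phi_\tau\,\mathrm d\tau$, and $\Phi$ is smooth, nonnegative and concave.

Replacing $(A,A')$ by $\big((A^{-1}+sI)^{-1},(A'^{-1}+sI)^{-1}\big)$ moves the lower limit of the integral defining $\Phi$ from $0$ to $s$. Differentiating at $s=0$ gives (4.2).

Now let dots denote derivatives along the line $(A+\varepsilon H,A'+\varepsilon H')$ at $\varepsilon=0$. Since $\mathcal Q_\tau$ is affine in $\varepsilon$, differentiating the first-order condition for $K_\tau$ gives
$$\ddot\Phi_\tau=-\partial_K^2\mathcal Q_\tau[\dot K_\tau,\dot K_\tau].$$
The form $\partial_K^2\mathcal Q_\tau$ is positive definite. So $\ddot\Phi=0$ forces $\dot K_\tau=0$ for every $\tau\in(0,1)$. At $\tau=0$ the smooth function $K_\tau/\tau$ equals $A^{-1}A'$, whose derivative must therefore vanish.

Finally, the second derivative of $\operatorname{tr}(A^{-1}A'^{-1})$ along the same line is
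$$2\big(\|U\|_{\rm F}^2+\operatorname{tr}(UU'^{\mathsf T})+\|U'\|_{\rm F}^2\big)\ge0,$$
where $U=A^{-1/2}HA^{-1}A'^{-1/2}$ and $U'=A^{-1/2}A'^{-1}H'A'^{-1/2}$. ∎

## Appendix B. Proof of Proposition 3.4

The density of $\mu$ with respect to $\gamma^1$ is $e^{-L^2/2}\cosh(Lx)$. Thus $\Sigma=1+L^2$ and
$$J=1-L^2\int\cosh^{-2}(Lx)\,\mu(\mathrm dx)\in[1-L^2e^{-L^2/2},\ 1].$$
This gives $\kappa/L^2\to1$.

*The cold sample.* Write $X=X^1$. Here $f_1(x,t)=L\tanh(Lx)$, so
$$W_1=X_1-\int_0^1L\tanh(LX_t)\,\mathrm dt.$$
By Section 2, $X$ is a Brownian bridge to an endpoint with law $\mu$. We may therefore represent it as $X_t=\sigma Lt+\widehat W_t$, with a fair sign $\sigma$ and an independent Brownian motion $\widehat W$. By Brownian scaling, $|X_1-\sigma L-W_1|$ has the law of
$$\frac1L\int_0^{L^2}\big(1-\tanh(s+\widehat W_s)\big)\,\mathrm ds.$$
The integral over $[0,\infty)$ is almost surely finite. Also $\mathbb P(\sigma\ne\operatorname{sgn}X_1)\to0$. Hence
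$$X_1-L\operatorname{sgn}X_1-W_1\longrightarrow0\quad\text{in probability.}\tag{B.1}$$

*The hot sample.* Put $\beta'=\lambda L^2$ and $\zeta'=X_1^{\beta'}/\sqrt{\beta'}$. Then $\zeta'$ has the law of $\lambda^{-1/2}\sigma+\beta'^{-1/2}\xi$, where $\xi\sim\gamma^1$ is independent of $\sigma$. By (2.5), $W_1=\int_0^\infty(1+r)^{-1}\mathrm dB_r$. So (2.2) gives
$$\mathbb E[\zeta'W_1]=\int_0^\infty\frac{\mathbb EP'_r}{1+r}\,\mathrm dr.$$

The number $\mathbb EP'_r$ is the least mean square error in estimating $\zeta'$ from $r\zeta'+\widetilde B'_r$. Revealing $\xi$ can only decrease it. It is thus at least the corresponding error for the two-point variable $\lambda^{-1/2}\sigma$, which is positive and does not depend on $L$.

Since $\zeta'-\lambda^{-1/2}\operatorname{sgn}\zeta'\to0$ in mean square, there is an $a=a(\lambda)>0$ with
$$\liminf_{L\to\infty}\mathbb E\big[W_1\operatorname{sgn}X_1^{\beta'}\big]\ge2a.$$
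Let $\chi$ be the truncation to $[-K,K]$, with $K$ so large that $\mathbb E|W_1-\chi(W_1)|\le a$. By (B.1),
$$\liminf_{L\to\infty}\mathbb E\big[\chi(X_1-L\operatorname{sgn}X_1)\operatorname{sgn}X_1^{\beta'}\big]\ge a.$$
This test function is bounded by $K$ and has mean zero under $\mu\otimes\mu$. The lower limit of the total variation distance is therefore at least $a/(2K)$. ∎
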